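# Smoothed Online Minimax Multiobjective Optimization: Two Games Are Easy, Three Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Lee, Noarov, Pai and Roth, a learner plays a vector-valued game that can change every round, and obtains regret $O(\sqrt{T\ln d})$ to the values she could secure if the adversary moved first. We show that for any fixed finite menu of games, a $\sqrt T$ rate occurs only on a set of measure zero, and we determine what replaces it. Let the adversary switch among $K$ arbitrary convex-concave games, and add to each objective of each game a random constant from $[0,\sigma]$, drawn once before play. For fixed $d$ and $T\ge\sigma^{-2}$, the optimal regret has order $\sigma^{-1}\ln(1+\sigma^2T)$ when $K\le2$, and order $\min\{(K^2T/\sigma)^{1/3},\sqrt T\}$ when $K\ge3$. For finite games we also classify individual instances: almost surely the regret is either $O(\ln T)$ or $\Theta(T^{1/3})$, and a convex hull condition decides which. The original algorithm attains neither rate, whatever its learning rate.

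## 1 Introduction

We study how far the regret bound for online minimax multiobjective optimization (Lee et al., 2022) can be improved. In each round, an adversary presents a game with a $d$-dimensional loss $\ell^t$ whose coordinates are convex-concave. The learner picks $x^t$, and the adversary answers with $y^t$. Performance is measured by the *adversary-moves-first (AMF) regret*
$$R^T=\max_{j\in[d]}\sum_{t=1}^T\big(\ell^t_j(x^t,y^t)-w^t\big),\qquad w^t=\sup_y\min_x\max_j\ell^t_j(x,y).$$
Lee et al. obtain $R^T=O(\sqrt{T\ln d})$, and observe that the experts problem makes this optimal.

The experts problem is a very special game: every weighting of its objectives has exactly the same value. What happens without such ties? The question does not become trivial, because the AMF benchmark adjusts to the game. It leaves no margin in any game, and the adversary can always force $R^T\ge0$.

We answer it by a smoothed analysis. The adversary designs a menu of $K$ games. Each objective of each game then receives an independent offset, uniform on $[0,\sigma]$. The offsets are public and never change, and the subsequent play is fully adversarial. Let $\mathcal R_T$ be the minimax AMF regret of the perturbed menu.

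**Theorem 1.1 (Smoothed AMF Regret).** *Let $d\ge2$, $T\ge1$ and $0<\sigma\le1/4$. The following hold with absolute implied constants.*

*(a) Let $K\le2$. For every menu and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal R_T=O\Big(\tfrac{d^2}{\sigma\delta}\ln(2+\sigma^2T)\Big).$$
*For some menu, $\mathcal R_T=\Omega\big(\frac{\sqrt d}{\sigma}\ln(1+\sigma^2T/d)\big)$ with probability at least $1/42$.*

*(b) Let $K\ge3$. For every menu,*
$$\mathbb E[\mathcal R_T]=O\Big(\min\big\{(d^2K^2T/\sigma)^{1/3},\ \sqrt{T\ln d}\big\}\Big).$$
*For some menu, $\mathbb E[\mathcal R_T]=\Omega\big(\min\{(\sqrt d\,K^2T/\sigma)^{1/3},\ \sqrt T\}\big)$.*

For fixed $d$ and $\delta$, and $T\ge\sigma^{-2}$, these bounds match in $K$, $T$ and $\sigma$ simultaneously.

**The Price of Changing the Game:** A second game costs the learner only a constant factor. A third raises her regret from logarithmic to polynomial. To restore the $\sqrt T$ rate, the adversary needs about $(\sigma^2T)^{1/4}$ different games.

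The intuition is as follows. After perturbation, each game has a unique hardest weighting of the objectives, its *critical weight*. The adversary plays as though he were leaking information about which objective will count, so the weighting evolves as a martingale. A step of size $\epsilon$ earns him about $\epsilon$, and straying a distance $\rho$ from the critical weight costs him about $\rho^2$ per round. Keeping the martingale within $\sqrt\epsilon$ of that weight requires long jumps in both directions, at rate $\epsilon^{3/2}$. He can afford the jumps if they land on critical weights of other games. With one game on each side, he can sustain $\epsilon=T^{-2/3}$.

**An Instance-by-Instance Dichotomy:** For finite games this is almost surely the only source of polynomial regret. The regret is $\Theta(T^{1/3})$ if some game is *curved* and has its critical weight in the convex hull of the others. Otherwise it is $O(\ln T)$ (Theorem 5.1).

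**The Need for a New Algorithm:** The algorithm of Lee et al. has regret $\Omega(\sqrt T)$, for every learning rate, on a perturbed $2\times2$ game where $O(\ln T)$ is attainable (Theorem 4.3).

Two limits of these results should be noted. The offsets change the benchmark along with the losses, so we do not improve unperturbed guarantees such as external regret. Also, we show that the fast rates must depend polynomially on $d$, but we do not determine the exponent.

### 1.1 Additional Related Work

The framework has been reused and extended by Noarov and Roth (2023), Kaur et al. (2026) and Rivkin et al. (2026). Optimal rates are now known for some of its applications, including calibeating many forecasters (Chen et al., 2026) and multicalibration (Collina et al., 2026). We know of no earlier generic or smoothed rates for AMF regret itself. Mannor and Perchet (2013) give conditions separating rates $1/T$ and $1/\sqrt T$ for approachability in a fixed game.

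The closest earlier work concerns repeated games with incomplete information (Aumann and Maschler, 1995). For a single finite game, our problem is the dual game of De Meyer (1996). Zamir (1972) gave examples of, and sufficient conditions for, cumulative error terms of order $1$, $\ln T$ and $\sqrt T$. Sandomirskiy (2018) nearly characterized the bounded and $\sqrt T$ cases when all weightings have equal value. Logarithmic rates for particular games are thus classical, and our use of splittings and belief martingales comes from this literature. What we add is a logarithmic bound for *every* convex-concave game after perturbation, and the results on changing games.

Related exponents arise in stochastic problems under curvature assumptions. Examples are the square-root power–delay tradeoff of Berry and Gallager (2002), and the $T^{1/3}$ bound of Gao et al. (2025) for first-order online linear programming with i.i.d. inputs and quadratic dual growth. Our inputs are adversarial, and we derive the growth condition instead of assuming it.

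Smoothed analysis is due to Spielman and Teng (2004). In online learning it usually randomizes each move of the adversary (Haghtalab et al., 2021), whereas we perturb only once. Lemma 2.1 is a continuous analogue of the isolation lemma of Mulmuley et al. (1987). Its proof parallels that of Ta-Shma (2015), and uses the contact-set and Lipschitz-parametrization ideas found in Crandall et al. (1992) and Drusvyatskiy and Lewis (2011). Our algorithm follows the reduction of Abernethy et al. (2011), with a local-norm analysis in the style of Abernethy et al. (2008).

## 2 General Framework

### 2.1 The Setting

A *game* consists of convex compact sets $\mathcal X,\mathcal Y$ in Euclidean spaces and a continuous loss $\ell:\mathcal X\times\mathcal Y\to\mathbb R^d$, with each coordinate convex in $x$ and concave in $y$. We start from $K$ games with losses $\ell^0_k$ taking values in $[-1,1]^d$. We draw $c_1,\dots,c_K$ independently and uniformly from $[0,\sigma]^d$, and let $\Gamma_k$ be the game with loss $\ell_k=\ell_k^0+c_k$. Its AMF value is $w_k$.

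The Learner (she) and the Adversary (he) both know $\Gamma_1,\dots,\Gamma_K$ and $T$. In round $t$:

1. The Adversary announces $k_t\in[K]$.
2. The Learner chooses $x^t\in\mathcal X_{k_t}$.
3. The Adversary sees $x^t$ and chooses $y^t\in\mathcal Y_{k_t}$, which the Learner observes.

Write $g^t=\ell_{k_t}(x^t,y^t)-w_{k_t}\mathbf 1\in[-3,3]^d$ and $z^t=g^1+\dots+g^t$, so that $R^T=\max_jz^T_j$. Then $\mathcal R_T$ is the infimum, over deterministic Learners, of the worst-case value of $R^T$. (Randomization does not affect our bounds; see Remark 2.1.) We write $\Delta$ for the probability simplex in $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm, and $u_-=\max\{-u,0\}$.

For a game and a weight $\lambda\in\Delta$, let $v(\lambda)=\min_x\max_y\langle\lambda,\ell(x,y)\rangle$. This function is continuous but need not be concave. Two applications of Sion's minimax theorem give
$$w=\sup_y\min_x\max_\lambda\langle\lambda,\ell(x,y)\rangle=\sup_{\lambda}\max_y\min_x\langle\lambda,\ell(x,y)\rangle=\max_{\lambda\in\Delta}v(\lambda).$$

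**Definition 2.1 (Slack, Critical Weights, Isolation).** The *slack* of $\lambda$ is $S(\lambda)=w-v(\lambda)\ge0$. A weight $p$ is *critical* if $S(p)=0$. The game is *$\mu$-isolated* if it has a critical weight $p$ with $S(\lambda)\ge\mu\|\lambda-p\|^2$ for all $\lambda\in\Delta$.

A minimax action for $\lambda$ guarantees the Learner $\langle\lambda,g^t\rangle\le-S_{k_t}(\lambda)$. A maximin action for a critical weight $p$ guarantees the Adversary $\langle p,g^t\rangle\ge0$.

### 2.2 Random Offsets Isolate the Critical Weight

**Lemma 2.1 (Isolation).** *For every $\mu>0$, each $\Gamma_k$ is $\mu$-isolated with probability at least $1-2d\mu/\sigma$.*

*Proof.* We may assume $2\mu<\sigma$. Let $v^0$ be the value function before perturbation, so that offset $c$ gives $v(\lambda)=v^0(\lambda)+\langle c,\lambda\rangle$. Consider the compact set of pairs $(a,p)\in[0,\sigma-2\mu]^d\times\Delta$ such that $p$ maximizes
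$$F_a(\lambda)=v^0(\lambda)+\mu\|\lambda\|^2+\langle a,\lambda\rangle$$
over $\Delta$. Every $a$ in the cube occurs in some pair. Assign to each pair the offset $c=a+2\mu p\in[0,\sigma]^d$. For this offset,
$$v(\lambda)+\mu\|\lambda-p\|^2=F_a(\lambda)+\mu\|p\|^2\le F_a(p)+\mu\|p\|^2=v(p),$$
so the game is $\mu$-isolated.

For two pairs, adding their optimality inequalities gives $\langle a-a',p-p'\rangle\ge0$, and hence $\|c-c'\|\ge\|a-a'\|$. So $c\mapsto a$ is a well-defined 1-Lipschitz map from a compact set of good offsets onto $[0,\sigma-2\mu]^d$. Such maps do not increase volume. The good offsets therefore have probability at least $(1-2\mu/\sigma)^d\ge1-2d\mu/\sigma$. ∎

### 2.3 General Algorithm

The algorithm is parameterized by differentiable convex functions $H_0,\dots,H_T:\mathbb R^d\to\mathbb R$.

> **Algorithm 1: Regularized Minimax Learner**
>
> For $t=1,\dots,T$:
> 1. Compute $\lambda^t\in\arg\max_{\lambda\in\Delta}\ \langle\lambda,z^{t-1}\rangle-H_t(\lambda)$.
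> 2. Observe $k_t$ and play $x^t\in\arg\min_x\max_y\langle\lambda^t,\ell_{k_t}(x,y)\rangle$.

Let $D_H(\lambda',\lambda)=H(\lambda')-H(\lambda)-\langle\nabla H(\lambda),\lambda'-\lambda\rangle$, and define the *stability term*
$$e_t=\max_{\lambda\in\Delta}\big\{\langle\lambda-\lambda^t,g^t\rangle-D_{H_t}(\lambda,\lambda^t)\big\}.$$

**Lemma 2.2.** *Algorithm 1 guarantees*
$$R^T\le\max_\Delta H_T-\min_\Delta H_0+\sum_{t=1}^T\Big[(H_{t-1}-H_t)(\lambda^t)+e_t-S_{k_t}(\lambda^t)\Big].$$

*Proof.* Let $\Psi_t=\max_{\lambda\in\Delta}\{\langle\lambda,z^t\rangle-H_t(\lambda)\}$. First-order optimality of $\lambda^t$ gives, for all $\lambda\in\Delta$,
$$\langle\lambda,z^{t-1}\rangle-H_t(\lambda)\le\langle\lambda^t,z^{t-1}\rangle-H_t(\lambda^t)-D_{H_t}(\lambda,\lambda^t).$$
Adding $\langle\lambda,g^t\rangle$ and maximizing gives
$$\Psi_t\le\Psi_{t-1}+(H_{t-1}-H_t)(\lambda^t)+e_t+\langle\lambda^t,g^t\rangle.$$
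The last term is at most $-S_{k_t}(\lambda^t)$. Sum over $t$, using $\Psi_0=-\min H_0$ and $\Psi_T\ge R^T-\max H_T$. ∎

We want the slack to pay for the stability term, so the regularizer should be sharply curved only near critical weights. We build it from
$$\psi(u)=2u_--\ln(1+|u|).$$
This function is $C^2$, with $\psi''(u)=(1+|u|)^{-2}$ and $-u\le\psi(u)\le2u_-$.

**Definition 2.2 (Soft Barrier).** Given $p\in\Delta$, a basis $\nu=(\nu_1,\dots,\nu_d)$ of unit vectors, and $\tau>0$, let
$$B_{p,\nu,\tau}(\lambda)=\sum_{i=1}^d\psi\big(\tau\langle\nu_i,\lambda-p\rangle\big).$$

**Fact 1.** *Let $b:\mathbb R\to\mathbb R$ be convex and $C^2$, with $b''\ge M>0$ on $[u-a,u+a]$. If $|\alpha|\le Ma$, then $\alpha(u'-u)-D_b(u',u)\le\alpha^2/(2M)$ for all $u'$.*

Indeed, the left side is concave in $u'$, and its derivative is nonnegative at $u-a$ and nonpositive at $u+a$. So it is maximized in that interval, where $D_b(u',u)\ge M(u'-u)^2/2$.

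**Lemma 2.3.** *Suppose that $H_t-\beta B_{p,\nu,\tau}$ is convex, that $g^t=\sum_i\alpha_i\nu_i$ with all $|\alpha_i|\le G$, and that $\beta\ge4G(2+1/\tau)$. Then*
$$e_t\le\frac{4G^2}{\beta}\Big(\sum_i\langle\nu_i,\lambda^t-p\rangle^2+\frac d{\tau^2}\Big).$$

*Proof.* Replacing $D_{H_t}$ by the divergence of $\beta B_{p,\nu,\tau}$, and $\Delta$ by $\mathbb R^d$, only increases $e_t$. The maximization then separates over $i$. For coordinate $i$, apply Fact 1 to $b(\cdot)=\beta\psi(\tau\,\cdot)$ with $u=\langle\nu_i,\lambda^t-p\rangle$, $a=|u|+1/\tau$ and $M=\beta/(4a^2)$. We have $Ma\ge G$ because $|u|\le2$. The coordinate contributes at most $2G^2a^2/\beta\le4G^2(u^2+\tau^{-2})/\beta$. ∎

### 2.4 General Lower Bound

Let $P$ be the convex hull of the critical weights of all games in the menu. We show that any Learner with small regret yields a convex function that is small on $P$ and yet bends wherever the Adversary can profit.

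**Definition 2.3 (Split).** A *split* of $\lambda$ in $\Gamma_k$ is a finite family $(m_b,\lambda_b,y_b)$, where $(m_b)$ is a probability vector, $\lambda_b\in\Delta$, $y_b\in\mathcal Y_k$ and $\sum_bm_b\lambda_b=\lambda$. Its *gain* is $\min_x\sum_bm_b\langle\lambda_b,\ell_k(x,y_b)\rangle-w_k$.

**Lemma 2.4 (Convex Certificate).** *If some Learner guarantees $R^T\le R$, then there is a convex $h:\Delta\to\mathbb R$ with $0\le h\le R$ on $P$, such that every split of every $\lambda\in P$, in every game, satisfies*
$$\sum_bm_bh(\lambda_b)-h(\lambda)\ge\mathrm{gain}-R/T.$$

*Proof.* Let $Z_t$ be the set of vectors $z^s$, $0\le s\le t$, that can arise against this Learner. Put $h_t(\lambda)=\sup_{z\in Z_t}\langle\lambda,z\rangle$. Each $h_t$ is convex and nonnegative, and $h_0=0$.

Let $p$ be critical for $\Gamma_k$. From any $z\in Z_t$, the Adversary can finish the interaction by repeating $\Gamma_k$ and a maximin action for $p$. Then $\langle p,z\rangle\le\langle p,z^T\rangle\le R$. By convexity, $h_t\le R$ on $P$.

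Now fix a split in $\Gamma_k$ and a history producing $z\in Z_{t-1}$. If $\Gamma_k$ is announced next, the Learner plays some $x$, and $z+\ell_k(x,y_b)-w_k\mathbf 1\in Z_t$ for every $b$. Hence $\sum_bm_bh_t(\lambda_b)\ge\langle\lambda,z\rangle+\mathrm{gain}$. Taking the supremum over $z$,
$$\sum_bm_bh_t(\lambda_b)\ge h_{t-1}(\lambda)+\mathrm{gain}.$$
Average over $t\in[T]$, and set $h=\frac1T\sum_{t=1}^Th_t$. The average of $h_{t-1}(\lambda)$ is $h(\lambda)-h_T(\lambda)/T\ge h(\lambda)-R/T$. ∎

**Remark 2.1.** The lemma also holds for a randomized Learner with $\mathbb E[R^T]\le R$: replace each $z^s$ by its expectation under a fixed sequence of Adversary moves. The proof of Theorem 4.2 likewise uses an oblivious Adversary. So our lower bounds on $\mathcal R_T$ also cover the expected regret of randomized Learners.

## 3 Deriving Fast Rates from the Framework

### 3.1 Any Number of Games

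**Theorem 3.1.** *Suppose each $\Gamma_k$ is $\mu_k$-isolated, with $0<\mu_k\le1$. Then for every $\epsilon\in(0,1]$,*
$$\mathcal R_T\le\epsilon T+72\sqrt{d/\epsilon}\,\sum_{k=1}^K\mu_k^{-1/2}.$$

*Proof.* Run a separate copy of Algorithm 1 on the rounds of each game. The maximum coordinate is subadditive, so the total regret is at most the sum of the copies' regrets.

Copy $k$ uses the fixed regularizer $\beta B_{p_k,\nu,\tau}$, where $p_k$ is the critical weight, $\nu$ is the standard basis, $\beta=36/\mu_k$ and $\tau=\sqrt{\mu_kd/\epsilon}$. Since $1/\tau\le1/\mu_k$, Lemma 2.3 applies with $G=3$ and gives
$$e_t\le\mu_k\|\lambda^t-p_k\|^2+\epsilon\le S_k(\lambda^t)+\epsilon.$$
The bounds $-u\le\psi(u)\le2u_-$ give $0\le B_{p_k,\nu,\tau}\le2\tau$ on $\Delta$. By Lemma 2.2, after any number $n$ of rounds the copy has regret at most $\epsilon n+2\beta\tau=\epsilon n+72\sqrt{d/(\epsilon\mu_k)}$. ∎

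*Proof of the upper bound in Theorem 1.1(b).* Let $\mu_k$ be the largest $\mu\le1$ for which $\Gamma_k$ is $\mu$-isolated. By Lemma 2.1, $\mu_k$ stochastically dominates a uniform variable on $[0,\sigma/(2d)]$, so $\mathbb E[\mu_k^{-1/2}]\le2\sqrt{2d/\sigma}$. Hence
$$\mathbb E[\mathcal R_T]\le\epsilon T+204\,dK/\sqrt{\sigma\epsilon}.$$
Let $N=(d^2K^2T/\sigma)^{1/3}$. If $N\le T$, taking $\epsilon=N/T$ gives $205N$. Otherwise $\mathcal R_T\le3T\le3N$.

The other term in the minimum is Theorem 2.1 of Lee et al., which gives $R^T\le4C\sqrt{T\ln d}$ for losses in $[-C,C]$ and $T\ge\ln d$. For smaller $T$, the bound $3T$ suffices. ∎

### 3.2 Critical Weights in Convex Position

When the critical weights are vertices of $P$, we run a single copy of the algorithm. We orient each barrier so that $P$ lies on its logarithmic side, and soften the barriers as the horizon approaches.

**Theorem 3.2.** *Suppose each $\Gamma_k$ is $\mu$-isolated, with $0<\mu\le1$, and each critical weight $p_k$ is a vertex of $P$. Then $\mathcal R_T=O(\ln T)$, with a constant depending on the menu. If $K\le2$, then $\mathcal R_T=O\big(\frac d\mu\ln(2+\mu^2T)\big)$ with an absolute constant.*

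*Proof.* *Defining the regularizers.* Since $p_k$ is a vertex, the cone of vectors $\nu$ with $\langle\nu,p_{k'}-p_k\rangle\ge0$ for all $k'$ has nonempty interior. Choose a basis $\nu^k$ of unit vectors in this cone. Choose $G\ge3$ bounding the coefficients of all vectors of $[-3,3]^d$ in these bases, and $L\ge1$ with $\sum_i\langle\nu^k_i,\xi\rangle^2\le L\|\xi\|^2$ for all $k$ and $\xi$. If $K\le2$, we can use the standard basis with suitable signs, so $G=3$ and $L=1$. Set
$$\beta=\frac{8G^2L}\mu,\qquad\tau_t=\sqrt{1+\frac{T-t}{\beta^2}},\qquad H_t=\beta\sum_kB_{p_k,\nu^k,\tau_t}.$$

*Bounding the stability term.* Let $r=\|\lambda^t-p_{k_t}\|$. Lemma 2.3 gives
$$e_t\le\frac\mu2r^2+\frac{4G^2d}{\beta\tau_t^2}.\tag{1}$$

*Bounding the change in the regularizer.* For every real $u$,
$$\psi(\tau_{t-1}u)-\psi(\tau_tu)\le2(\tau_{t-1}-\tau_t)u_-\le\frac{u_-}{\beta^2\tau_t}.$$
By the choice of bases, $\langle\nu_i^k,\lambda^t-p_k\rangle\ge\langle\nu^k_i,\lambda^t-p_{k_t}\rangle$. So for each $k$, the negative parts of the numbers $\langle\nu_i^k,\lambda^t-p_k\rangle$ sum to at most $\sqrt{dL}\,r$. Therefore
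$$(H_{t-1}-H_t)(\lambda^t)\le\frac{K\sqrt{dL}\,r}{\beta\tau_t}\le\frac\mu2r^2+\frac{K^2d}{\beta\tau_t^2}.\tag{2}$$

*Summing over rounds.* The slack $S_{k_t}(\lambda^t)\ge\mu r^2$ cancels the $r^2$ terms in (1) and (2). Also,
$$\sum_{t=1}^T\tau_t^{-2}\le1+\beta^2\ln(1+T/\beta^2),\qquad\max H_T\le3\beta Kd,\qquad-\min H_0\le\beta Kd\ln(1+2\tau_0).$$
Lemma 2.2 now gives $R^T=O\big((G^2+K^2)\,d\beta\ln(2+T/\beta^2)\big)$. ∎

For $K\le2$ the vertex condition is automatic. Taking $\mu=\sigma\delta/(4d)$ in Lemma 2.1 proves the upper bound in Theorem 1.1(a).

## 4 Matching Lower Bounds

### 4.1 The Hard Game

**Setting.** Let $d$ be even. Put $s_j=1$ for $j\le d/2$ and $s_j=-1$ otherwise, and let $\theta=\sigma/\sqrt{3d}$. The Adversary picks $y\in[-1,1]$. The Learner picks $x\in[-1,1]$ and a *transfer* $r\in[-\frac14,\frac14]^d$ that sums to zero on each half of the coordinates. The loss is
$$\ell^0_j\big((x,r),y\big)=\tfrac14\big(-xy+s_j(y-\theta x)\big)+r_j\in[-1,1].$$
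For $d=2$ the transfers vanish, and this is a $2\times2$ game in mixed strategies.

**The AMF value.** Given an offset $c$, define
$$\bar c=\frac1d\sum_jc_j,\qquad q=\frac2{\theta d}\sum_js_jc_j,\qquad\lambda(u)_j=\frac{1+s_ju}d\quad\text{for }u\in[-1,1].$$
Expanding shows that
$$\langle\lambda(u),\ell\rangle=\bar c+\tfrac14\theta q^2+\tfrac14\big[(u-x)(y+\theta u)-\theta(u-q)^2\big].\tag{3}$$
The actions $x=u$ and $y=-\theta u$ form a saddle point, so $v(\lambda(u))=\bar c+\frac\theta4\big(q^2-(u-q)^2\big)$.

For an arbitrary $\lambda$, put $u=\sum_js_j\lambda_j$. The Learner can play $x=u$ and use the transfer to replace each $c_j$ by the mean offset of its half. This shows that $v(\lambda)\le v(\lambda(u))$. Consequently $\lambda(u)$ is critical when $u$ is the point of $[-1,1]$ nearest to $q$. If $|q|\le1$, then $w=\bar c+\theta q^2/4$.

We always have $w\ge v(\lambda(0))\ge0$. So appending an objective with constant loss $-1$ leaves $w$ unchanged and cannot reduce the regret. This extends the lower bounds below to odd $d$.

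**A profitable split.** Suppose $|q|\le1$. Draw $y\in\{-1,1\}$ with mean $-\theta u$, and set $u'=u+\epsilon(y+\theta u)$, so that $\mathbb E[u']=u$. Expression (3) is affine in $u$, with slope $\frac14(y-\theta x+2\theta q)$. Hence, for every action of the Learner and every $\epsilon\ge0$ that keeps $u'$ in $[-1,1]$,
$$\mathbb E\langle\lambda(u'),\ell\rangle-w=\tfrac14\big[\epsilon(1-\theta^2u^2)-\theta(u-q)^2\big]\ge\tfrac14\big[\tfrac34\epsilon-\theta(u-q)^2\big].\tag{4}$$

**Lemma 4.1.** *The variable $q$ is symmetric, $\Pr[q\ge\frac12]\ge\frac1{12}$, and its density is at least $\frac1{42}$ on $[-\frac12,\frac12]$.*

*Proof.* Since $\sum_js_j=0$, the variable $q$ is a sum of independent centered uniform variables, with $\mathbb E q^2=1$ and $\mathbb Eq^4\le3$. The Paley–Zygmund inequality gives $\Pr[|q|\ge\frac12]\ge\frac3{16}$, and Markov's inequality gives $\Pr[|q|>4]\le\frac3{256}$. Thus $\Pr[\frac12\le q\le4]\ge\frac{45}{512}>\frac1{12}$. The density is symmetric and log-concave, hence nonincreasing on $[0,\infty)$. Its value at $\frac12$ is therefore at least $\frac1{12}\cdot\frac27$. ∎

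### 4.2 Three or More Games

**Theorem 4.1.** *For a menu of $K\ge3$ copies of the hard game,*
$$\mathbb E[\mathcal R_T]=\Omega(N),\qquad N=\min\{(K^2T/\theta)^{1/3},\sqrt T\}.$$

*Proof.* The copies have independent parameters $q_1,\dots,q_K$. Set
$$\epsilon=\frac N{16T},\qquad\rho=\frac{N^2}{8KT}.$$
The definition of $N$ gives $\epsilon\le\frac1{16}$, $K\rho\le\frac18$ and $\theta\rho^2\le\epsilon/4$. Let $E$ be the event that $q_1\le-\frac12$ and $q_2\ge\frac12$, so that $\Pr[E]\ge1/144$. Let
$$J=\big\{u\in[-\tfrac18,\tfrac18]:|u-q_k|\le\rho\text{ for some }k\ge3\big\},$$
and write $|J|$ for its length. Fix offsets in $E$ and a Learner guaranteeing regret $R$. Take $h$ from Lemma 2.4 and put $f(u)=h(\lambda(u))$.

*Step 1: Two games bound the total curvature.* On $E$, the set $P$ contains $\lambda(u)$ for all $|u|\le\frac12$. So $f$ is convex with values in $[0,R]$ on that interval, and is $4R$-Lipschitz on $[-\frac14,\frac14]$. Let
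$$F(u)=f(u)-f(u-2\epsilon),\qquad C(u)=\tfrac12\big(F(u+2\epsilon)-F(u)\big)\ge0.$$
We have $|F|\le8\epsilon R$ on $[-\frac18,\frac14]$, and therefore
$$\int_{-1/8}^{1/8}C=\frac12\Big(\int_{1/8}^{1/8+2\epsilon}F-\int_{-1/8}^{-1/8+2\epsilon}F\Big)\le16\epsilon^2R.$$

*Step 2: The other games force curvature.* For $u\in J$, use the split (4) in a game with $|u-q_k|\le\rho$. Its gain is at least $\epsilon/8$. The increment $u'-u$ has mean zero and lies in $[-2\epsilon,2\epsilon]$. So convexity and Lemma 2.4 give
$$C(u)\ge\mathbb Ef(u')-f(u)\ge\epsilon/8-R/T.$$
Integrate over $J$, and note that $|J|/T\le2K\rho/T=64\epsilon^2$. This gives $|J|\epsilon/8\le80\epsilon^2R$. Hence $\mathcal R_T\ge|J|/(640\epsilon)$ on $E$.

*Step 3: Average over the offsets.* By Lemma 4.1, each $u\in[-\frac18,\frac18]$ belongs to $J$ with probability at least
$$1-(1-\rho/21)^{K-2}\ge(K-2)\rho/42\ge K\rho/126.$$
Thus $\mathbb E|J|\ge K\rho/504$. The set $J$ is independent of $E$, and $K\rho/\epsilon=2N$. The claim follows. ∎

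### 4.3 One Game

The next two results are proved in Appendix A. The first completes the proof of Theorem 1.1, since an Adversary with two games may use just one.

**Theorem 4.2.** *For one copy of the hard game with $|q|\le\frac12$, an event of probability at least $1/42$, we have $\mathcal R_T\ge\frac3{256\,\theta}\ln(1+\theta^2T)$.*

The algorithm of Lee et al. plays a minimax action for the weights $\lambda_j^t\propto\exp(\eta z_j^{t-1})$.

**Theorem 4.3.** *For one copy of the hard game with $d=2$ and fixed $0<|q|\le\frac12$, that algorithm has worst-case regret $\Omega(\sqrt T)$ as $T\to\infty$, uniformly over $\eta>0$.*

By (3), this game is $(\theta/2)$-isolated, so Theorem 3.2 attains $O(\ln T)$ on it.

## 5 A Dichotomy for Finite Games

Call a game *finite* if both action sets are simplices of mixed strategies and the loss is bilinear. Let
$$W_k(c)=\max_{\lambda\in\Delta}\big\{v_k^0(\lambda)+\langle c,\lambda\rangle\big\}$$
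be the AMF value of game $k$ as a function of its offset. This function is convex, and critical weights are subgradients of it. By Lemma 2.1, almost surely each $\Gamma_k$ is $\mu$-isolated for some $\mu>0$, and so has a unique critical weight $p_k$.

**Definition 5.1 (Curved and Surrounded Games).** The game $\Gamma_k$ is *flat* if $W_k$ is affine near $c_k$, and *curved* otherwise. It is *surrounded* if $p_k\in P_{-k}:=\mathrm{conv}\{p_{k'}:k'\ne k\}$.

**Theorem 5.1 (Dichotomy).** *Fix any menu of finite games. For almost every choice of offsets, as $T\to\infty$,*
$$\mathcal R_T=\begin{cases}\Theta(T^{1/3})&\text{if some game is both curved and surrounded},\\ O(\ln T)&\text{otherwise}.\end{cases}$$
*The implied constants depend on the perturbed menu.*

The first case has positive probability already for three $2\times2$ games. If three copies of the hard game with $d=2$ all have $|q_k|<1$, then the middle one is curved and surrounded.

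We use the following standard properties of semialgebraic sets (van den Dries, 1998, Chapters 6 and 7).

**Fact 2.** *A semialgebraic set-valued map with nonempty values has a semialgebraic selection. A semialgebraic map on $\mathbb R^d$ is $C^4$ in a neighborhood of almost every point. The boundary of a semialgebraic subset of $\mathbb R^d$ has measure zero.*

*Proof of the upper bounds.* Theorem 3.1 with $\epsilon=T^{-2/3}$ gives $O(T^{1/3})$ in both cases.

Suppose that no curved game is surrounded. Then the critical weight of each curved game is a vertex of $P$. Define $H_t$ as in Theorem 3.2, summing only over curved games, but choosing the bases with respect to *all* critical weights. Then (2) holds in every round, and (1) holds in rounds with a curved game.

For a flat game there is $\gamma\in(0,1]$ with $W_k(c_k+\zeta)=w_k+\langle p_k,\zeta\rangle$ whenever $\|\zeta\|_\infty\le\gamma$. Since $v_k(\lambda)+\langle\lambda,\zeta\rangle\le W_k(c_k+\zeta)$, optimizing over $\zeta$ gives $S_k(\lambda)\ge\gamma\|\lambda-p_k\|_1$. For each flat game, add to all of $H_0,\dots,H_T$ the function
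$$\Phi_k(\lambda)=\frac{18}\gamma\sum_j\varphi(\lambda_j-p_{k,j}),\qquad\varphi(0)=\varphi'(0)=0,\quad\varphi''(u)=\frac1{|u|+1/T}.$$
This preserves (1) and (2), and $0\le\Phi_k\le\frac{36}\gamma\ln(1+T)$ on $\Delta$. In a round with this game, apply Fact 1 to each coordinate, with $a=|u|+1/T$ and $M=9/(\gamma a)$. It gives
$$e_t\le\tfrac\gamma2\big(\|\lambda^t-p_k\|_1+d/T\big)\le\tfrac12S_k(\lambda^t)+d/T.$$
The other half of the slack cancels the $r^2$ term in (2). Summing as in Theorem 3.2 gives $O(\ln T)$. ∎

*Proof of the lower bound.* Fix $k$ and condition on the other offsets, which determines the polytope $P_{-k}$. We drop the subscript from $W_k$.

*Step 1: Discard a null set.* Choose, semialgebraically in the offset $c$, a critical weight $p(c)$ and a maximin strategy $y(c)$ for it. By Fact 2, for almost every $c_k$ the maps $W,p,y$ are $C^4$ near $c_k$, and the following are constant near $c_k$:

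- the face $F$ of $P_{-k}$, if any, whose relative interior contains $p(c)$;
- the support of $y(c)$;
- the set $I$ of pure actions $a$ with $\langle p(c),\ell_k^0(a,y(c))+c\rangle=W(c)$;
- whether $\nabla^2W(c)=0$.

Fix such a $c_k$, and suppose that $\Gamma_k$ is curved and surrounded. Then $F$ exists, and $\kappa:=\zeta^\top\nabla^2W(c_k)\zeta>0$ for some $\zeta$. Write $p(u)$, $y(u)$ and $\omega(u)$ for the values of $p$, $y$ and $W$ at $c_k+u\zeta$. Since $p=\nabla W$ near $c_k$, we have $\omega'(u)=\langle p(u),\zeta\rangle$.

*Step 2: Construct splits.* Let $\epsilon>0$ be small, let $\rho=\sqrt\epsilon/2$, and let $|u|\le\rho$. For each pure action $b$ in the support of $y$, write $y_b(u)$ for its probability, and define
$$m_b=y_b-\epsilon y_b'',\qquad\lambda_b=\frac{y_bp-\epsilon(y_bp)''}{m_b}=p-\epsilon\,\frac{y_bp''+2y_b'p'}{m_b},\qquad\tilde p=p-\epsilon p''.$$
The $m_b$ are positive and sum to one, and $\sum_bm_b\lambda_b=\tilde p$. The curve $p(\cdot)$ stays in the relative interior of $F$, so $p'$ and $p''$ are parallel to $F$. For small $\epsilon$, the points $\lambda_b$ and $\tilde p$ therefore lie in $F\subseteq P$. Pairing $\lambda_b$ with the action $b$ gives a split of $\tilde p(u)$ in $\Gamma_k$.

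*Step 3: Bound the gain.* For a pure action $a$, let $\phi_a(u)=\langle p(u),\ell_k(a,y(u))\rangle-w_k$, where the offset in $\ell_k$ stays fixed at $c_k$. By bilinearity, the gain of the split is $\min_a\big(\phi_a(u)-\epsilon\phi_a''(u)\big)$.

If $a\notin I$, then $\phi_a(0)>0$. If $a\in I$, then $\phi_a(u)=\omega(u)-u\omega'(u)-\omega(0)$, so $\phi_a(0)=\phi_a'(0)=0$ and $\phi_a''(0)=-\kappa$. For small $\epsilon$, the gain is thus at least
$$\kappa\epsilon/2-\kappa u^2\ge\kappa\epsilon/4.$$

*Step 4: Apply the certificate.* Suppose a Learner guarantees regret $R$, and take $h$ from Lemma 2.4. It is convex with values in $[0,R]$ on $F$, so it is $O(R)$-Lipschitz on a fixed neighborhood of $p_k$ in $F$. Hence $f(u)=h(\tilde p(u))$ is $O(R)$-Lipschitz near $0$. Here and below, the constants do not depend on $\epsilon$, $R$ or $T$.

Let $\xi_b=-2y_b'(0)/y_b(0)$, so that $\sum_by_b(0)\xi_b=0$. For $|u|\le\rho$, Taylor expansion gives
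$$\lambda_b(u)=\tilde p(u+\epsilon\xi_b)+O(\epsilon^{3/2}),\qquad m_b(u)=y_b(0)+O(\epsilon^{1/2}).$$
Lemma 2.4 then yields
$$\frac{\kappa\epsilon}4-\frac RT\le\sum_by_b(0)\big[f(u+\epsilon\xi_b)-f(u)\big]+O(R\epsilon^{3/2}).\tag{5}$$
By the Lipschitz bound,
$$\int_{-\rho}^{\rho}\big[f(u+\epsilon\xi_b)-f(u)\big]\,du=\epsilon\xi_b\big(f(\rho)-f(-\rho)\big)+O(R\epsilon^2).$$
The leading terms cancel when weighted by $y_b(0)$. Averaging (5) over $[-\rho,\rho]$ therefore gives $\kappa\epsilon/4\le R/T+O(R\epsilon^{3/2})$. With $\epsilon=T^{-2/3}$, we conclude that $R=\Omega(T^{1/3})$. ∎

## A Omitted Proofs from Section 4.3

*Proof of Theorem 4.2.* Let $u_0=q$ and $\epsilon_t=\frac{\theta}{8(1+\theta^2(T-t))}$. In round $t$, the Adversary draws $y^t\in\{-1,1\}$ with conditional mean $-\theta u_{t-1}$, and sets
$$u_t=u_{t-1}+\epsilon_t(1-u_{t-1}^2)(y^t+\theta u_{t-1}).$$
This is a martingale. It stays in $[-1,1]$, because each step has size at most $4\epsilon_t(1-|u_{t-1}|)$ and $\epsilon_t\le\frac14$. Comparison with an integral gives
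$$\mathbb E(u_{t-1}-q)^2\le\sum_{i<t}\epsilon_i^2\le\frac{\epsilon_t}{8\theta}\le\frac1{64}.$$
In particular, $\mathbb E[1-u_{t-1}^2]\ge\frac23$. By (4),
$$\mathbb E\langle\lambda(u_t),g^t\rangle\ge\tfrac14\big(\tfrac34\cdot\tfrac23-\tfrac18\big)\epsilon_t=\tfrac3{32}\epsilon_t.$$
Since $\lambda(u_t)$ is a martingale and $g^t$ is determined by the end of round $t$,
$$\mathbb E[R^T]\ge\mathbb E\langle\lambda(u_T),z^T\rangle=\sum_t\mathbb E\langle\lambda(u_t),g^t\rangle\ge\frac3{32}\sum_t\epsilon_t\ge\frac{3\ln(1+\theta^2T)}{256\,\theta}.\qquad∎$$

*Proof of Theorem 4.3.* Let $D_t=(z_1^t-z_2^t)/2$. The algorithm uses the weight $\lambda(u_t)$ with $u_t=\tanh(\eta D_{t-1})$. By (3), its unique minimax action is $x^t=u_t$.

Let $b_t=1$ if $u_t\le q$ and $b_t=-1$ otherwise. The Adversary plays $y^t=-\theta q+b_t/2$. Then
$$\langle\lambda(q),g^t\rangle=\tfrac18|u_t-q|,\qquad D_t-D_{t-1}=\tfrac14\big(\tfrac12b_t+\theta(q-u_t)\big).$$
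The first identity gives
$$R^T=\langle\lambda(q),z^T\rangle+|D_T|-qD_T\ge\frac18\sum_t|u_t-q|+\frac12|D_T|.$$
The second shows that each step of $D_t$ is directed toward $D^*=\operatorname{artanh}(q)/\eta$ and has size between $\frac18$ and $\frac14$.

Suppose $\eta\ge T^{-1/2}$. Of any two consecutive values of $D_t$, one is at distance at least $\frac1{16}$ from $D^*$. Since $|q|\le\frac12$, this gives $\sum_t|u_t-q|=\Omega(T\min\{\eta,1\})=\Omega(\sqrt T)$.

Suppose instead that $\eta<T^{-1/2}$. Then $|D^*|\ge|q|\sqrt T$. The sequence $D_t$ moves monotonically until it first reaches or crosses $D^*$, and afterwards stays within $\frac14$ of it. Hence $|D_T|\ge\min\{T/8,\ |q|\sqrt T-\frac14\}=\Omega(\sqrt T)$. ∎
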